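# The Price of Unknown Batteries in Sensor Surveillance Systems with K Sensors to One Target

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that each of $m$ targets must be watched by $k$ of $n$ sensors, and that a sensor watches one target at a time. Liu, Wan, and Jia computed the maximal lifetime from the exact energy reserves. We bound the factor lost by any scheduler that learns a reserve only when the sensor dies. Let $r=km$. We prove three results. 1) Without relaying, the best randomized competitive ratio is $(1+o(1))\,r/\ln r$. 2) Without relaying, and with independent, identically distributed battery lives, the worst-case loss in the quantiles of the lifetime is $\sqrt r$, up to logarithmic factors and a fixed slack in probability. 3) With relaying and fixed radio parameters, the randomized ratio is $\Omega(r\log r)$ for $k\le m$, and the best deterministic ratio over systems with $n$ sensors is $\Theta(n^2)$. The first result also closes a factor-two gap in the analysis of greedy machine covering in random order.

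**Index Terms**—Competitive analysis, lifetime, lower bound, matroid, scheduling, sensor network.

## 1 Introduction

A surveillance network lasts longer when its sensors take turns. Liu, Wan, and Jia [1] found the best way to do this when every target needs $k$ watchers. They solve a linear program, decompose its solution into sessions, and route the data of each session to the base station (BS). In their simulations, this outlives a greedy scheduler by a factor that grows from about 5 at $k=1$ to almost 10 at $k=6$.

The two methods receive different information. The linear program is given every energy reserve, whereas the greedy scheduler sees only which sensors are alive. Since the usable charge of a battery is hard to measure, one would like to improve [1] by doing without the reserves. This paper shows how far that improvement can go.

We call a scheduler *battery-oblivious* if it observes only deaths. It may know the whole geometry, use randomness, and switch sensors as often as it likes. With $r=km$ and $H_r=1+\frac12+\dots+\frac1r$, our results are as follows.

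1. **Arbitrary batteries.** Every battery-oblivious scheduler has competitive ratio at least $r/H_r$ (Theorem 1). Without relaying, a single random priority order has ratio $(1+o(1))\,r/\ln r$ for every pattern of coverage (Theorem 5).
2. **Random batteries.** Suppose each battery has one of two known sizes, chosen by a fair coin. There are systems in which, with high probability, the optimum is $\Omega(\sqrt{r/\ln r})$ but any given battery-oblivious scheduler stops by time $\ln r$ (Theorem 2). Without relaying, the exponent $1/2$ is the worst possible for the quantiles of the lifetime, over all coverage patterns and all independent, identically distributed (i.i.d.) battery lives (Theorem 6).
3. **Relaying.** Fix the radio parameters. There are systems in the plane with uniform ranges and $n\le 2r$ on which the deterministic ratio is $\Omega(km^2)$. For $k\le m$, there are such systems on which the randomized ratio is $\Omega(r\log r)$ (Theorem 3). The deterministic bound is tight (Theorem 4).

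Section 2 reviews earlier work, and Section 3 defines the model. Section 4.1 proves the lower bounds, and Section 4.2 proves the upper bounds without relaying. Section 5 gives a numeric example, and Section 6 concludes.

## 2 Related Work

Uncertainty in lifetime maximization has often been placed in the traffic. Li, Aslam, and Rus [2] showed that power-aware routing of an unknown message sequence has no constant competitive ratio. Li, Harms, and Holte [3] designed traffic-oblivious routes. In our problem the traffic is known and the reserves are hidden, like the job sizes in nonclairvoyant scheduling [4].

The closest work concerns *machine covering*, in which jobs are assigned to $r$ identical machines to maximize the least load. This corresponds to sensors that see all targets and do not relay. When sizes are revealed on arrival, the deterministic online ratio is $r$ [5], and the randomized ratio is $\sqrt r$ up to logarithmic factors [6]. For random arrival order, Albers, Gálvez, and Janke [7] gave an $\tilde O(r^{1/4})$-competitive algorithm. The algorithms behind these last two bounds read the sizes, which our schedulers cannot do.

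Albers et al. also proved that the greedy rule has ratio at most $(2+o(1))\,r/H_r$ in random order, and that this is tight up to a factor $2+o(1)$. Theorem 1 uses the standard instance with $r-1$ large jobs and the harmonic sum from their analysis. Its contribution is to cover all adaptive, preemptive schedulers. Theorem 5 removes their factor 2 and extends the bound from identical machines to every matroid. We know of no earlier counterpart of the bounds for random batteries or for relaying.

Packing matroid bases has been studied under random sampling by Karger [8], and under online arrival by Chandrasekaran, Chekuri, and Zhu [9]. Neither setting has hidden capacities. Our auxiliary Lemma 3 is a weighted sampling estimate modeled on Karger's argument. Lemma 5 adapts the decision-tree argument of O'Donnell and Servedio [10]. The main new step in the upper bounds is the exchange argument of Lemma 4.

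## 3 System Model and Problem Statement

We use the following notation.

- $S$ = set of sensors, and $n=|S|$.
- $m$ = number of targets, $k$ = watchers per target, and $r=km$.
- $E_i>0$ = energy reserve of sensor $i$.
- $R$ = data rate of a watcher.
- $e^S,e^R,e^T>0$ = energy coefficients for sensing, receiving, and transmitting.
- $\alpha>0$ = path-loss exponent.
- $L^*$ = maximal lifetime when the reserves are known.
- $L$ = lifetime of the scheduler under discussion.

A schedule is a finite sequence of *sessions*. In a session, $r$ distinct sensors watch, $k$ for each target and each within surveillance range. Their $r$ data streams follow simple paths to the BS, with every hop within transmission range. A sensor sending over distance $d$ spends power $R(e^S+e^Td^\alpha)$ on its own stream and $R(e^R+e^Td^\alpha)$ on each stream it relays. It *dies* when it has spent $E_i$. We assume that at least one session is possible.

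A battery-oblivious scheduler knows everything except the reserves, and it sees each death when it happens. Its *competitive ratio* on a class of systems is the supremum of $L^*/\mathbb E L$. The reserves are fixed before the scheduler makes its random choices. The greedy method of [1] is battery-oblivious, provided that it does not use the reserves to choose among matchings or paths.

In a system *without relaying*, every watcher transmits directly to the BS. Sensor $i$ can then watch for a fixed total time $a_i$, called its *battery life*.

## 4 Our Bounds

We first construct systems on which every battery-oblivious scheduler does badly. We then analyze one scheduler that meets the bounds for systems without relaying.

### 4.1 Construct Hard Systems

#### 4.1.1 A Special Case: Complete Systems

A system without relaying is *complete* if every sensor sees every target. The bounds of this subsection also hold when relaying is allowed. To see this, put all nodes and the BS at one point, so that relaying only wastes energy, and use the same proofs.

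Let each sensor be either *weak*, with $a_i=1$, or *strong*, with a common battery life greater than 1. Run a deterministic battery-oblivious scheduler. List the sensors in the order in which they finish their first unit of battery life. Break ties by index, and append by index the sensors that never finish it. Let $J(q)$ be the number of strong sensors among the first $q$ listed.

**Lemma 1.** *The map from the types in index order to the types in list order is a bijection of $\{\text{weak},\text{strong}\}^n$ that preserves the number of strong sensors. If $J(n)<r$, then*
$$L\le\sum_{q=0}^{n-1}\frac1{r-J(q)}.\tag{1}$$

**Proof.** The type of a sensor affects no observation before that sensor has spent one unit. So the types of the first $q$ listed sensors determine which sensor is listed next. The types in list order therefore determine the list, and hence the types in index order. The map is thus injective, so it is a bijection. It clearly preserves the number of strong sensors.

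Let $W(t)$ be the total battery life spent by time $t$, counting at most one unit per sensor. At most $\lfloor W(t)\rfloor$ sensors have been listed by time $t$, and only the strong ones among them can be alive. Hence at least $r-J(\lfloor W(t)\rfloor)$ unlisted sensors are watching, and $W$ grows at least at that rate.

It follows that $W$ stays in $[q,q+1)$ for at most $1/(r-J(q))$ time units. When $W=n$, fewer than $r$ sensors are alive. □

**Theorem 1.** *For all $k$ and $m$, every randomized battery-oblivious scheduler has competitive ratio at least $r/H_r$ on complete systems.*

**Proof.** Choose $r-1$ strong sensors uniformly at random, and give them battery life $n$. Keeping them on and using the weak sensors one at a time shows that $L^*\ge n-r+1$.

Fix the random choices of the scheduler. By Lemma 1, the strong positions in the list form a uniformly random $(r-1)$-subset. They split $\{0,\dots,n\}$ into $r$ nonempty intervals, on which $J$ equals $0,\dots,r-1$. By symmetry, each interval has expected size $(n+1)/r$. The index $q=n$ is absent from (1) and would contribute 1, so
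$$\mathbb E L\le\frac{(n+1)H_r}{r}-1.\tag{2}$$

Averaging over the scheduler's choices shows that (2) holds for some fixed set of strong sensors. Now let $n\to\infty$. □

This instance has exactly $r-1$ strong sensors. The next theorem shows that a polynomial loss remains when the batteries are independent.

**Theorem 2.** *Let $r$ be sufficiently large, $D=\lceil\sqrt{r\ln r}\,\rceil$, and $n=2(r-2D)$. In a complete system, let the battery lives be independent and uniform on $\{1,r\}$. For every battery-oblivious scheduler, with probability at least $1-2/r$,*
$$L\le\ln r\qquad\text{and}\qquad L^*\ge\frac r{3D}-2.$$
*Moreover, $\mathbb E L^*/\mathbb E L=\Omega(\sqrt r/\ln^{3/2}r)$.*

**Proof.** Fix the random choices of the scheduler. By Lemma 1, the types in list order are independent fair coins. Hoeffding's maximal inequality [11] gives
$$\Pr\Big[\max_q|J(q)-q/2|>D\Big]\le2\exp(-2D^2/n)\le 2/r.$$

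Suppose that this event does not occur. Then $r-J(q)\ge(n-q+2D)/2>0$ for all $q\le n$, and (1) yields
$$L\le\sum_{j=1}^n\frac2{j+2D}\le2\ln\frac rD\le\ln r.$$

Also, the number of sensors of each type lies between $r-3D$ and $r-D$. Keep all strong sensors on. In each time unit, fill the remaining positions, at most $3D$ of them, with fresh weak sensors. This works for at least $\lfloor(r-3D)/(3D)\rfloor\ge r/(3D)-2$ time units.

Finally, the total battery life is at most $nr$, so $L\le n\le2r$ always. Therefore $\mathbb E L\le\ln r+4$, which gives the last claim. □

#### 4.1.2 General Systems with Relaying

We now fix the radio parameters and take the transmission range to be 1. Choose the unit of energy so that handling one stream costs a sensor between $1$ and $\rho$ per unit time, where
$$\rho=\frac{\max(e^S,e^R)+e^T}{\min(e^S,e^R)}.$$

For integers $\ell\ge2$ and $g\ge1$ with $g(\ell+1)\le m/2$, we define a *ladder*. Its surveillance range is $3/4$, and its BS is at the origin.

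1. For $c=1,\dots,g\ell$, *column* $c$ consists of two sensors at $(c,0)$. The columns are divided into $g$ *blocks* of $\ell$ consecutive columns.
2. Between columns $c$ and $c+1$ of the same block there is a *post* at $(c+\frac12,\frac{(-1)^c}2)$.
3. Each block has targets $T_0,\dots,T_\ell$. Targets $T_1,\dots,T_{\ell-1}$ occupy its posts in order. Target $T_0$ shares the first post, and $T_\ell$ shares the last. Each of these targets comes with $k-1$ additional sensors at its post.
4. The remaining targets, at least $m/2$ of them, are at $(g\ell+1,0)$. Each comes with $k$ sensors at that point.

There are $n=r+g(\ell-1)\le2r$ sensors. One sensor in each column is *weak* and has reserve 1. All other sensors are *strong* and have reserve $\rho r\ell$.

A post is at distance $1/\sqrt2$ from its two columns, and at distance greater than 1 from every other occupied point. In particular, the $j$th column of a block sees $T_{j-1}$ and $T_j$.

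**Theorem 3.** *Let $m$ be sufficiently large. On ladders, every deterministic battery-oblivious scheduler has competitive ratio $\Omega(km^2/\rho)$. If $k\le m$, every randomized one has competitive ratio $\Omega(r\log r/\rho)$.*

**Proof.** We first show that $L^*\ge\ell/\rho$. Use $\ell$ sessions of length $1/\rho$. In session $j$, assign the column sensors of each block as follows.

- The weak sensor of its $j$th column watches $T_j$.
- The strong sensor of its $i$th column watches $T_{i-1}$ if $i\le j$, and $T_i$ if $i>j$.

Every sensor outside the columns watches its own target. Only strong column sensors relay. Each weak sensor spends at most 1, and each strong sensor spends at most $r\ell$.

The targets of a block need $k(\ell+1)$ watchers, but only $(k-1)(\ell+1)+\ell=k(\ell+1)-1$ strong sensors see them. So a weak sensor of every block must be watching at all times. Hence $L\le\ell$, and the system stops once all weak sensors of some block are dead.

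Now fix a deterministic scheduler. The *leader* of a column is the first of its two sensors to have spent one unit of energy. If there is a tie, or neither sensor does so, take the one with smaller index. A column is *unlucky* if its leader is weak.

Each column relays at least $r/2$ streams from the far end. If the system is still running at time $4/r$, then each column has spent at least two units, so every leader has spent at least one. Consequently,
$$L\le4/r\quad\text{whenever some block consists of unlucky columns.}\tag{3}$$

The choice of the weak sensor in a column affects no observation until its leader is determined. Given the set of unlucky columns, we can therefore replay the run and recover every weak sensor. Thus placements of the weak sensors correspond bijectively to sets of unlucky columns.

For the deterministic bound, take $g=1$ and $\ell=\lfloor m/2\rfloor-1$, and choose the placement that makes all columns unlucky. Then $L^*/L\ge r\ell/(4\rho)$.

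For the randomized bound, take $\ell=\lfloor\frac12\log_2m\rfloor$ and $g=\lfloor m/(2\ell+2)\rfloor$, and choose the placement uniformly. For each fixing of the scheduler's choices, the columns are independently unlucky with probability $1/2$. The probability that no block is entirely unlucky is
$$(1-2^{-\ell})^g\le\exp(-g/\sqrt m)\le m^{-3}.$$
Since $r\le m^2$, (3) gives $\mathbb E L\le4/r+\ell m^{-3}\le5/r$. Some fixed placement therefore has $L^*/\mathbb E L\ge r\ell/(5\rho)$, and $\ell=\Omega(\log r)$. □

**Theorem 4.** *Suppose that a scheduler stops only when the living sensors admit no session, and that each of its routes contains at most $h$ sensors. Then $L^*\le\rho rhL$.*

**Proof.** Every possible session uses a sensor that is dead at time $L$, at power at least 1. Hence $L^*$ is at most the total reserve of those sensors. The scheduler spent all of this energy in time $L$, at total power at most $\rho rh$. □

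On a ladder, routes with the fewest hops have $h\le m$. So the deterministic bound of Theorem 3 is tight for fixed $\rho$. In any system we have $r,h\le n$. Together with the ladders for $k=1$, this shows that the best deterministic ratio over systems with at most $n$ sensors is $\Theta(n^2)$.

### 4.2 Attain the Bounds without Relaying

Discard the sensors that see no target, and replace each target by $k$ copies. Call a set of sensors *independent* if it can be matched into these copies. The independent sets form a matroid of rank $r$ [12], and its bases are the possible sets of watchers. We use nothing else about the system, so the results below hold for every matroid.

Write $\operatorname{rk}$ for rank and $\operatorname{cl}$ for closure. A *flat* is a set equal to its closure. Every base has at least $r-\operatorname{rk}F$ members outside a flat $F$, so
$$\sum_{i\notin F}a_i\ge L^*(r-\operatorname{rk}F).\tag{4}$$

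We also use Brualdi's exchange theorem [13]: *for any bases $A$ and $Q$, there is a bijection $\pi:A\setminus Q\to Q\setminus A$ such that $A-i+\pi(i)$ is a base for every $i\in A\setminus Q$.*

#### 4.2.1 The Scheduler

**RandomPriority Algorithm**
**Input:** the targets seen by each sensor, and $k$.
**Output:** a sequence of sessions.

```
Begin
  Draw independent priorities u_i, uniform on [0,1];
  repeat
    A = empty set;
    for each living sensor i, by increasing u_i, do
      if A + i is independent then add i to A;
    if |A| < r then stop;
    Let A watch the targets until a member of A dies;
End
```

For the analysis we allow battery lives in $[0,\infty]$. In priority order, define
$$s_i=\inf\big\{t\ge0:\ i\notin\operatorname{cl}\{j\text{ before }i:\ f_j>t\}\big\},\qquad f_i=s_i+a_i.$$
The closure in this formula decreases with $t$, and it contains $i$ exactly when $t<s_i$. Put
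$$F_u(t)=\operatorname{cl}\{j:\ u_j\le u,\ f_j>t\},\qquad A(t)=\{i:\ s_i\le t<f_i\},$$
and let $L=\inf\{t:F_1(t)\ne S\}$. Thus $L>t$ if and only if $F_1(t)=S$. We ignore ties among random priorities, which have probability zero.

**Lemma 2.**

*(a) The members of $A(t)$ with priority at most $u$ form a base of $F_u(t)$. For positive battery lives, RandomPriority uses $A(t)$ at each time $t<L$ and has lifetime $L$.*

*(b) Decreasing battery lives cannot increase any $s_i$, $f_i$, $F_u(t)$, or $L$. Setting $a_i=0$ has the same effect on the flats as omitting $i$ from the order.*

*(c) Suppose some battery lives are changed, and every changed sensor has $f_i>t$ both before and after the change. Then all flats at times at most $t$ are unchanged.*

**Proof.** (a) A scan of $\{i:f_i>t\}$ selects $i$ exactly when the earlier members do not span it, that is, when $s_i\le t$. This proves the first claim. Sensor $i$ belongs to $A(t)$ for exactly $a_i$ time units, ending at $f_i$. By induction over the sessions, $\{i:f_i>t\}$ is the algorithm's living set.

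(b) Monotonicity follows by induction in priority order. If $a_i=0$ and $f_i>t$, then $s_i>t$, so $i$ is already spanned by earlier sensors.

(c) We show by induction in priority order that each $f_j$ is either unchanged or greater than $t$ in both runs. This is assumed for changed sensors. For any other $j$, the closure defining $s_j$ is the same in both runs at all times up to $t$. So $s_j$ is unchanged or greater than $t$ in both, and the same holds for $f_j$. □

The next lemma is the sampling tool that we apply to small batteries.

**Lemma 3.** *Let $G\subseteq S$ and $\mu,b>0$. Let $y_i\in[0,b]$, $i\notin G$, be independent random variables with means $\bar y_i$. Suppose that*
$$\sum_{i\notin F}\bar y_i\ge\mu(r-\operatorname{rk}F)\quad\text{for every flat }F\supseteq G.$$
*Put $G$ first, with infinite battery lives. Let the other sensors follow in an independent, uniformly random order, with battery lives $y_i$. The resulting lifetime $\Lambda$ satisfies*
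$$\Lambda\le\sum_{i\notin F}y_i\quad\text{for every flat }F\text{ with }G\subseteq F\ne S,\tag{5}$$
$$\Pr[\Lambda\le b]\le3r\exp(-\mu/(2b)),\tag{6}$$
$$\mathbb E(\mu-\Lambda)^+\le\sqrt{2\mu b\ln(2r)}.\tag{7}$$

**Proof.** For $t<\Lambda$, the base $A(t)$ has a member outside $F$. This gives (5).

Give $G$ priority 0 and the other sensors fresh uniform priorities. For $\theta>0$, define
$$\Psi(u)=\int_0^\infty\theta e^{-\theta t}\,(r-\operatorname{rk}F_u(t))\,dt,\qquad\kappa=\frac{1-e^{-\theta b}}b.$$
Then $\Psi(0)\le r$ and $\Psi(1)\ge e^{-\theta\Lambda}$. By Lemma 2(a), $\Psi$ drops at $u_i$ by $e^{-\theta s_i}(1-e^{-\theta y_i})$. By concavity, $1-e^{-\theta y_i}\ge\kappa y_i$.

Let $\lambda_i(u)=\inf\{t:i\notin F_u(t)\}$, and let $\lambda_i^-(u)$ be the same quantity with $i$ omitted from the order. The function $\lambda_i^-$ is independent of $(u_i,y_i)$. We have $s_i=\lambda_i^-(u_i)$, and $\lambda_i^-\le\lambda_i$ by Lemma 2(b). Hence $\mathbb E\Psi$ is absolutely continuous, and for almost every $u$,
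$$\begin{aligned}
-\frac d{du}\mathbb E\Psi(u)&=\sum_{i\notin G}\mathbb E[1-e^{-\theta y_i}]\;\mathbb E\,e^{-\theta\lambda_i^-(u)}\ \ge\ \kappa\,\mathbb E\sum_{i\notin G}\bar y_i\,e^{-\theta\lambda_i(u)}\\
&=\kappa\,\mathbb E\int_0^\infty\theta e^{-\theta t}\sum_{i\notin F_u(t)}\bar y_i\,dt\ \ge\ \kappa\mu\,\mathbb E\Psi(u).
\end{aligned}$$
Therefore $\mathbb E e^{-\theta\Lambda}\le re^{-\kappa\mu}$.

Taking $\theta=1/b$ and applying Markov's inequality gives (6). For (7), use $\kappa\ge\theta-\theta^2b/2$ and Jensen's inequality:
$$\exp\big(\theta\,\mathbb E(\mu-\Lambda)^+\big)\le1+\mathbb E e^{\theta(\mu-\Lambda)}\le2r\exp(\mu\theta^2b/2).$$
Now take $\theta=\sqrt{2\ln(2r)/(\mu b)}$. □

#### 4.2.2 Arbitrary Batteries

Put $v_i=1-u_i$, so that a sensor late in the order has small $v_i$. We charge each watcher at rate $\varphi(v_i)=\min(1/v_i,\Phi)$, where $\Phi\ge1$ is a parameter. We will show that charge accumulates at an expected rate of at most about $r$, and that about $L^*\ln r$ charge is needed to stop the system early.

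**Lemma 4.** *If $L^*=1$, then for every $t\ge0$,*
$$\mathbb E\Big[\mathbf 1_{\{L>t\}}\sum_{i\in A(t)}(1-a_i)^+\varphi(v_i)\Big]\le r(1+\Phi t)\Pr[L>t].$$

**Proof.** Let $Q$ be the base used by a fixed optimal schedule at a uniformly random time, independent of the priorities. Put $x_j=\Pr[j\in Q]$. Then $x_j\le\min(1,a_j)$ and $\sum_jx_j=r$.

For each sensor $j$, consider the run with $j$ omitted. Denote its flats by $F_u^{-j}(t)$ and its lifetime by $L^{-j}$. Let $1-w_j$ be the least $u$ with $j\in F_u^{-j}(t)$, and put $w_j=0$ if there is no such $u$. The pair $(w_j,L^{-j})$ is independent of $v_j$. Since $j$ does not affect earlier sensors, almost surely
$$s_j>t\iff v_j<w_j.$$

Define $M_j=1/w_j$ if $v_j<w_j$, and $M_j=0$ otherwise. When $v_j<w_j$, Lemma 2(c) shows that $L>t$ if and only if $L^{-j}>t$. Integrating over $v_j$ and then using Lemma 2(b), we obtain
$$\mathbb E[\mathbf 1_{\{L>t\}}M_j]\le\Pr[L^{-j}>t]\le\Pr[L>t].\tag{8}$$

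Suppose that $L>t$, so that $A(t)$ is a base. Take Brualdi's bijection $\pi$ from $A(t)\setminus Q$ to $Q\setminus A(t)$. For $j=\pi(i)$ there are two cases.

1. $f_j\le t$. We use the bound $\varphi(v_i)\le\Phi$.
2. $s_j>t$. Then $1-w_j<u_j$, so $j\in F^{-j}_{1-w_j}(t)=F_{1-w_j}(t)$. By Lemma 2(a), the unique circuit in $A(t)+j$ consists of $j$ and sensors of priority at most $1-w_j$. This circuit contains $i$, because $A(t)-i+j$ is a base. Hence $v_i\ge w_j$, and $\varphi(v_i)\le M_j$.

Summing over $i$ and averaging over $Q$ gives
$$\sum_{i\in A(t)}(1-x_i)\varphi(v_i)\le\sum_jx_jM_j+\Phi\sum_{j:\,f_j\le t}x_j.$$
The last sum is at most $\sum_{j:f_j\le t}a_j\le rt$. Also, $1-x_i\ge(1-a_i)^+$. Multiply by $\mathbf 1_{\{L>t\}}$, take expectations, and apply (8). □

**Theorem 5.** *There is an absolute constant $C$ such that, for all sufficiently large $r$ and every system without relaying, RandomPriority satisfies*
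$$\mathbb E L\ge\frac{\ln r-4\ln\ln r-C}{r}\,L^*.$$
*Hence the optimal randomized competitive ratio without relaying is $(1+o(1))\,r/\ln r$.*

**Proof.** Scale time so that $L^*=1$, and set
$$\tau=\frac{\ln^2r}r,\qquad\Phi=\frac r{\ln^4r},\qquad\mu=\int_0^1\varphi(v)\,dv=1+\ln\Phi\le\ln r.$$
If $\Pr[L>\tau]\ge1/\ln r$, then $\mathbb E L\ge(\ln r)/r$ and we are done. Assume otherwise.

Let $G=\{i:a_i>\tau\}$ and
$$Z=\int_0^{\min(L,\tau)}\sum_{i\in A(t)\setminus G}\varphi(v_i)\,dt.$$
Integrating Lemma 4 over $[0,\tau]$ gives
$$(1-\tau)\,\mathbb E Z\le r\Big(1+\frac1{\ln^2r}\Big)\mathbb E L.\tag{9}$$

For $i\notin G$, put $y_i=a_i\varphi(v_i)$. These variables are independent, have means $\mu a_i$, and are at most $b=\tau\Phi=1/\ln^2r$. By (4), Lemma 3 applies to them. Let $\Lambda$ be the lifetime in that lemma, generated with a separate random order.

If $L\le\tau$, then $F=F_1(L)$ is a proper flat containing $G$. Every $i\notin F$ has $f_i\le L$, so it contributes exactly $y_i$ to $Z$. By (5), $Z\ge\Lambda$ on this event. Using (7), we get
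$$\mathbb E Z\ge\mu\Pr[L\le\tau]-\mathbb E(\mu-\Lambda)^+\ge(\mu-1)-2.$$
Substituting this into (9) proves the inequality. Theorem 1 supplies the matching lower bound on the ratio. □

On a complete system, RandomPriority is the greedy rule for machine covering in random order, and $L$ is its least load. The nonpreemptive optimum is at most $L^*$, and the comparison schedule in Theorem 1 is nonpreemptive. So that rule has ratio $(1+o(1))\,r/H_r$, which closes the gap left in [7].

#### 4.2.3 Independent Batteries

With i.i.d. batteries, the span of the long-lived sensors is almost unaffected, in distribution, by those at the very end of the order. The next lemma makes this precise. Let $X_p$ contain each sensor independently with probability $p$.

**Lemma 5.** *Let $0\le p<1$, $0<\delta\le\frac12$, and $p'=p-\delta\min(p,1-p)$. For every family $\mathcal F$ of flats,*
$$\big|\Pr[\operatorname{cl}X_p\in\mathcal F]-\Pr[\operatorname{cl}X_{p'}\in\mathcal F]\big|\le2\delta\sqrt r.$$

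**Proof.** The case $p=0$ is trivial. For $0<q<1$, scan the sensors in index order. Test a sensor for membership in $X_q$ only if the members already found do not span it. The record of this scan determines $\operatorname{cl}X_q$. A record with $N$ tests and $K$ successes has probability $q^K(1-q)^{N-K}$, and always $K\le r$.

The variable $K-qN$ is a sum of martingale differences. So it has mean 0 and variance $q(1-q)\mathbb E N=(1-q)\mathbb E K\le(1-q)r$.

Let $I$ be the indicator of $\operatorname{cl}X_q\in\mathcal F$. Differentiating the probabilities of the records and applying the Cauchy–Schwarz inequality gives
$$\Big|\frac d{dq}\mathbb E I\Big|=\frac{|\operatorname{Cov}(I,K-qN)|}{q(1-q)}\le\frac{\sqrt r}{2q\sqrt{1-q}}.$$

Integrate over $[p',p]$. If $p\le\frac12$, use $q\ge p/2$ and $1-q\ge\frac12$. If $p>\frac12$, use $q\ge\frac14$ and $1-q\ge1-p$. In both cases the integral is at most $2\delta\sqrt r$. □

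**Theorem 6.** *In a system without relaying, let the battery lives be i.i.d. with any distribution on $(0,\infty)$. For all $L_0>0$ and $0<\varepsilon<1$, RandomPriority satisfies*
$$\Pr\Big[L>\frac{\varepsilon L_0}{16\sqrt r\,\ln(6r/\varepsilon)}\Big]\ge\Pr[L^*\ge L_0]-\varepsilon.$$

**Proof.** Let $\tau$ be the threshold on the left. Put $\delta=\varepsilon/(4\sqrt r)$, $X=\{i:a_i>\tau\}$, and $p=\Pr[a_i>\tau]$. If $X$ spans, then $L>\tau$. We may therefore assume $p<1$.

Take i.i.d. variables $z_i$, independent of $X$ and of the priorities, with the law of $a_i$ conditioned on $a_i\le\tau$. Couple them with the battery lives so that $a_i=z_i$ for $i\notin X$. Then $z_i\le a_i$ for all $i$. Call a set $G$ *adequate* if
$$\sum_{i\notin F}z_i\ge L_0(r-\operatorname{rk}F)\quad\text{for every flat }F\supseteq G.$$
For fixed $z$, this property depends only on $\operatorname{cl}G$. By (4), $L^*\ge L_0$ implies that $X$ is adequate.

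Let $p'$ be as in Lemma 5, and put $G=\{i\in X:u_i\le p'/p\}$, with $G=\emptyset$ if $p=0$. The set $G$ is distributed as $X_{p'}$ and is independent of $z$. Lemma 5 gives
$$\Pr[G\text{ is adequate}]\ge\Pr[L^*\ge L_0]-\varepsilon/2.$$

Condition on $z$ and on an adequate $G$. The sensors remain mutually independent. There are two cases.

1. $p\le\frac12$. All priorities in $G$ are at most $1-\delta$. Each $i\notin G$ has $u_i>1-\delta$ with probability $\delta/(1-p')\ge\delta$, and in that event $u_i$ is uniform on $(1-\delta,1]$. Lower its battery life to $y_i=z_i\mathbf 1_{\{u_i>1-\delta\}}$. This cannot increase $L$, by Lemma 2(b). Next make the battery lives in $G$ infinite. This does not affect the event $L>\tau$, by Lemma 2(c). The sensors with $y_i>0$ follow $G$ in uniformly random order, and those with $y_i=0$ have no effect. So the new lifetime is distributed as $\Lambda$ in Lemma 3, with $b=\tau$ and $\mu=\delta L_0$.

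2. $p>\frac12$. Each $i\notin G$ belongs to $X$ with probability $(p-p')/(1-p')=\delta/(1+\delta)\ge\delta/2$. Apply Lemma 3 to $y_i=z_i\mathbf 1_{\{i\in X\}}$, with $b=\tau$ and $\mu=\delta L_0/2$. If $L\le\tau$, then $X$ does not span, and (5) with $F=\operatorname{cl}X$ gives $\Lambda=0$.

In both cases, (6) bounds the conditional probability of $L\le\tau$ by $3r\exp(-\delta L_0/(4\tau))=\varepsilon/2$. □

For fixed $\varepsilon$, Theorem 6 loses a factor $O(\sqrt r\ln r)$. By Theorem 2, no battery-oblivious scheduler can reduce this factor to $o(\sqrt r/\ln^{3/2}r)$, even if it knows the distribution.

## 5 A Numeric Example

Take a complete system with one target, $k=3$, and eight sensors. Two sensors, chosen at random, have battery life 8, and the other six have battery life 1. Then $L^*=6$. By (2), no battery-oblivious scheduler has expected lifetime above $9H_3/3-1=4.5$.

RandomPriority lasts 6 time units if both strong sensors are among the first three in its order. It lasts only 2 if they are the last two. Table 1 covers all 28 pairs of positions.

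**TABLE 1.** Lifetimes of RandomPriority

| Lifetime | 6 | 5 | 4 | 3 | 2 |
|---|---|---|---|---|---|
| Number of pairs | 3 | 6 | 9 | 9 | 1 |

The mean is $113/28\approx4.04$. In this example, about three quarters of the shortfall from $L^*$ is unavoidable without battery information.

## 6 Conclusions

The optimal schedule of [1] depends in an essential way on knowing the reserves. Without relaying, giving up this knowledge costs a worst-case factor of $(1+o(1))\,km/\ln(km)$. For i.i.d. battery lives, the cost in the sense of Theorem 6 is $\sqrt{km}$ up to logarithmic factors. One random priority order attains both bounds.

With relaying and fixed radio parameters, the best deterministic ratio is $\Theta(n^2)$. We have not determined the best randomized ratio in that setting. Theorems 3 and 4 place it between $\Omega(n\log n)$ and $O(n^2)$.
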